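# A recombination approach to small permutation p-values, and its equivalence to clique detection for integer statistics of fixed degree

Claude

*Autonomous unpublished manuscript*

This report shows that, for every quadratic statistic with integer coefficients, a permutation p-value of size $p$ can be estimated at a cost that grows more slowly than $1/p$. The cost is $p^{-0.791}$ times a polynomial in the sample size and the largest coefficient. For integer statistics of any fixed degree $r\ge2$, we prove that the best exponent of $1/p$, up to such polynomial factors, equals the exponent of clique detection in $r$-uniform hypergraphs.

We also treat the sequence kernel association test (SKAT) [2] with real weights, for case-control data without covariates and with a case fraction bounded away from 0 and 1. There we remove the polynomial overhead, at the price of a small relative tolerance in the threshold. These are complexity results, and their constants are not optimized for practical use.

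Hecker, Ruczinski, Coull and Lange [1] ask how fast one can decide whether a permutation p-value $\theta$ is at most $p_1$ or at least $p_2$, at genome-wide levels such as $p_1=5\cdot10^{-8}$. Like other sequential methods [3, 4, 5], their test sees only independent indicators of whether a permuted statistic reaches the observed one. It is asymptotically optimal in that model. At $\theta=p_1$ and a small error probability $\alpha$, the model requires at least of the order

$$\frac1{p_2}\Big(\frac{p_2}{p_2-p_1}\Big)^2\log\frac1\alpha \tag{0.1}$$

permutations. We ask whether the factor $1/p_2$ is necessary for an algorithm that may use the formula of the statistic.

Importance sampling and adaptive Markov chains [6, 7] are often much faster than (0.1), but we know of no such worst-case guarantee for general quadratic statistics. The methods in [8, 9, 10] lower the cost of each permutation and not their number. The closest work is in algorithm theory. Williams [11] used three lists and fast matrix multiplication to beat exhaustive search for quadratic optimization. Censor-Hillel, Even and Vassilevska Williams [12], building on [13], approximately count cliques by running a detection algorithm on sampled product sets. This gives exponents of our type when the counted objects have a fixed number of coordinates. A permutation has $n$ dependent coordinates, and $n$ may be far larger than $\log(1/p)$. Our main new step, Lemma 2, shows that a fixed number of random blocks is nevertheless enough, for every event in the symmetric group.

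## Setting

There are $n\ge2$ individuals. A permutation $\pi\in S_n$ gives individual $i$ the phenotype $y_{\pi(i)}$. An *integer statistic of degree $r$* is a function

$$T(\pi)=\sum_{i_1,\dots,i_r=1}^n f\big(i_1,\pi(i_1),\dots,i_r,\pi(i_r)\big),$$

where $f$ is a given table of integers with $|f|\le W$ and $W\ge1$. After rounding their coefficients, SKAT and the Mantel, maximum mean discrepancy and distance covariance statistics are of this form with $r=2$. The p-value is

$$\theta=|A|/n!,\qquad A=\{\pi: T(\pi)\ge T(\mathrm{id})\}.$$

As in [1], the hypotheses are $H_1:\theta\le p_1$ and $H_2:\theta\ge p_2$, where $0<p_1<p_2<1$.

For a binary phenotype with case fraction $\bar y$, let $g_1,\dots,g_n\in\mathbb R^m$ be the weighted genotypes at $m$ variants, centered so that $\sum_i g_i=0$. The SKAT statistic without covariates is

$$Q(\pi)=\Big\|\sum_i g_i\,y_{\pi(i)}\Big\|^2 .$$

We write $\theta(t)$ for the probability that $Q(\pi)\ge t$ when $\pi$ is uniform.

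Time is counted on a word RAM that can draw uniform random integers. A $k$-clique of an $r$-uniform hypergraph is a set of $k$ vertices all of whose $r$-subsets are edges. Let $e_r(k)$ be the infimum of all $c$ such that $k$-cliques can be detected in hypergraphs on $N$ vertices in time $O(N^c)$, with error probability at most $1/3$. The *clique exponent* is

$$\gamma_r:=\liminf_{k\to\infty}e_r(k)/k\le1 .$$

Let $\omega$ be the exponent of matrix multiplication. It is known that $e_2(3j)\le\omega j$ [14] and $\omega<2.372$ [15]. Hence $\gamma_2\le\omega/3<0.791$.

## Recombination framework: Objects and results

Fix $k\ge2$ and a list size $N$. A *grid* is generated as follows.

- Give the individuals independent uniform colors $\chi(i)\in[k]=\{1,\dots,k\}$. The blocks are $R_s=\chi^{-1}(s)$. Let $G_s\subset S_n$ be the group of permutations of $R_s$.
- Draw $\sigma$ uniformly from $S_n$ and $\tau_{s,1},\dots,\tau_{s,N}$ uniformly from $G_s$ for each $s$, all independently.
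- For $a\in[N]^k$, put $\pi_a=\sigma\,\tau_{1,a_1}\cdots\tau_{k,a_k}$.

Each $\pi_a$ is uniform and independent of $\chi$, and its values on $R_s$ depend on $a$ only through $a_s$. Recombining samples in this way is a known Monte Carlo device [10, 16]. We show that grids are nearly as informative as independent permutations, and we search them without listing their $N^k$ members.

**Theorem 1.** *Fix $r\ge2$ and $\gamma>\gamma_r$. There are a constant $C$ and a sequential randomized algorithm that takes an integer statistic of degree $r$ and $p,\delta,\alpha\in(0,1)$, and returns an estimate $\hat\theta$ satisfying 1.) and 2.).*

*1.) The estimate obeys*

$$\mathbf P\big[\,|\hat\theta-\theta|>\delta\max(\theta,p)\,\big]\le\alpha .$$

*In particular, take $p=p_2$ and $\delta=(p_2-p_1)/(3p_2)$, and choose $H_1$ exactly when $\hat\theta\le(p_1+p_2)/2$. Then both error probabilities are at most $\alpha$.*

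*2.) The expected running time is at most*

$$\max(\theta,p)^{-\gamma}\,(nW)^C\,\delta^{-2}\log(2/\alpha).$$

*For $r=2$, the value $\gamma=0.791$ is admissible.*

*3.) Suppose that some algorithm decides between $H_1$ and $H_2$ for $p_2=2p_1$ and all integer statistics of degree $r$, with error probabilities at most $1/4$. If its expected time is at most $p_2^{-\gamma'}(nW)^{C'}$ for constants $\gamma',C'\ge0$, then $\gamma'\ge\gamma_r$. For $r=2$ this holds even if the algorithm only handles $n^2Q$, with unit weights and with every variant carried by one or two individuals.*

**Theorem 2.** *Fix $\lambda\in(0,1/2]$ and $\epsilon,\delta\in(0,1)$. Consider $Q$ with real $g_i$ and $\lambda\le\bar y\le1-\lambda$. Let $t\ge\mathbf E[Q]>0$ and $p,\kappa\in(0,1)$. An estimate $\hat\theta$ with*

$$\mathbf P\Big[(1-\delta)\,\theta\big((1+\kappa)t\big)-\delta p\ \le\ \hat\theta\ \le\ (1+\delta)\,\theta(t)+\delta p\Big]\ge1-\delta$$

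*can be computed with*

$$O\Big(p^{-\epsilon}\big(p^{-1/3}nm+p^{-2/3}m+p^{-\omega/3}\kappa^{-2}\log n\big)\Big)$$

*real arithmetic operations. The implied constant depends only on $\lambda,\epsilon,\delta$.*

**Remark 1.** For quadratic statistics, Theorem 1 replaces $1/p_2$ in (0.1) by $p_2^{-0.791}$ and keeps the other two factors. Because of the overhead, this is a gain once $p_2$ is below a fixed negative power of $nW$. Theorem 2 has no polynomial overhead, and its bound should be compared with the cost $nm/p$ of plain Monte Carlo.

**Remark 2.** Theorem 1 identifies the optimal exponent as $\gamma_r$. The numerical value of $\gamma_r$ is an open problem. The hyperclique hypothesis [17] asserts that $e_r(k)=k$ for $k>r\ge3$. Under it, the exponent 1 attained in [1] is optimal among all algorithms from degree three on.

**Remark 3.** A smaller exponent in Theorem 2 would improve the maximum cut bound of [11]. For a graph on $\ell$ vertices, take $n=4\ell^2$, $\bar y=1/2$, and one variant per edge, with entries $+1$ and $-1$ at its endpoints and 0 elsewhere. Then $Q$ is the cut size, and every cut has probability at least $2^{-\ell-1}$. Choose $p=2^{-\ell-1}$, $\delta=1/4$, $\kappa=1/n$ and $t=c-1/4$. Theorem 2 then decides whether a cut of size at least $c$ exists, for any integer $c$ between half the number of edges (exclusive) and the number of edges.

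## Proof of the Theorems

Lemmas 1 to 3 analyze grids for an arbitrary event. Lemma 2 is a pointwise relative of Shearer's entropy inequality [18] for permutations. Lemma 4 turns clique detection into rough estimates of conditional p-values. Lemma 5 makes these accurate by splitting [19], following the principle of Sinclair and Jerrum [20] that rough counts on a self-reduction tree suffice.

Put $\Phi(v)=v\log v-v+1\ge0$ for $v\ge0$.

**Lemma 1.** *If $K\ge1$ and $0\le v\le K$, then*

$$(v-1)^2\le2K\,\Phi(v),\qquad v\log^2v\le(2+\log K)\,\Phi(v).$$

*If $v\ge K>e$, then $v\le\Phi(v)/(\log K-1)$.*

*Proof.* The first bound follows from $\Phi(1)=\Phi'(1)=0$ and $\Phi''\ge1/K$ on $(0,K]$. For the second, write $v=e^s$, so that $\Phi(v)=v(s-1+e^{-s})$. The bracket is at least $s^2/2$ for $s\le0$. It is at least $s^2/(2+s)$ for $s\ge0$, because $(2+s)e^{-s}\ge2-s$. The third follows from $\Phi(v)\ge v(\log v-1)$. □

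In the next two lemmas, $A$ is any subset of $S_n$, $\theta=|A|/n!$ and $L=\log(1/\theta)$. Call $A$ *balanced* if membership depends only on $(y_{\pi(i)})_i$, for a binary $y$ with $\lambda\le\bar y\le1-\lambda$. We put $\nu=n$ in general. For balanced $A$ we may put $\nu=2$ instead, and constants then also depend on $\lambda$.

For $J\subset[k]$, define

$$G_J=\prod_{s\in J}G_s,\qquad \rho_J(\pi,\chi)=\frac{|A\cap\pi G_J|}{|G_J|}.$$

Thus $\rho_J$ is the probability of being in $A$ after the blocks in $J$ are permuted again.

**Lemma 2.** *For $k\ge2$ and $\eta\in(0,1)$ there is a constant $C_1$ with the following property. If $A\ne\emptyset$ and $\pi$ is uniform on $A$ and independent of $\chi$, then*

$$\mathbf E\Big[\max_{J\subset[k]}\Big(\log\rho_J+\frac{|J|}kL\Big)\Big]\le\eta L+C_1\log\nu .$$

*Proof.* Fix $J$, and put $R=\bigcup_{s\in J}R_s$ and $X=\log\rho_J+|J|L/k$. It suffices to prove $\mathbf E[X_+]\le3\eta L+O(\log\nu)$, since we can then sum over $J$ and rescale $\eta$.

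Number the individuals in an independent, uniformly random order. This does not change $X$. Conditional probabilities below include this order, unless stated otherwise. Let $V_j=\{\pi(j),\dots,\pi(n)\}$ and $n_j=n-j+1$. For $x\in V_j$, define

$$v_j(x)=n_j\,\mathbf P[\pi(j)=x\mid\pi(1),\dots,\pi(j-1)].$$

The function $v_j$ has average 1 on $V_j$, so $v_j\le n_j$. Let $w_j=\log v_j(\pi(j))$, and let $D_j$ be the average of $\Phi(v_j)$ on $V_j$. Then $D_j$ is the conditional mean of $w_j$ given $\pi(1),\dots,\pi(j-1)$. The chain rule gives

$$\sum_jw_j=L,\qquad\sum_j\mathbf E[D_j]=L. \tag{0.2}$$

Color the values by $\psi(\pi(i))=\chi(i)$. These colors are independent and uniform, and they are independent of $\pi$ and of the order. Put

$$P_j(s)=\frac1{n_j}\sum_{x\in V_j,\ \psi(x)=s}v_j(x),\qquad P_j^0(s)=\frac{|\{x\in V_j:\psi(x)=s\}|}{n_j},$$

and $\Delta_j=\sum_{s\in J}(P_j(s)-P_j^0(s))$. Let $V_j'=\{x\in V_j:\psi(x)=\chi(j)\}$. The average of $v_j$ on $V_j'$ is $\bar v_j=P_j(\chi(j))/P_j^0(\chi(j))$. With $Z=\prod_{j\in R}v_j(\pi(j))/\bar v_j$, we have $X=X_1+X_2+X_3$, where

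$$X_1=\log(\rho_JZ),\qquad X_2=\sum_j\big(\mathbf 1_{j\in R}\log\bar v_j-\Delta_j\big),\qquad X_3=\frac{|J|}kL-\sum_{j\in R}w_j+\sum_j\Delta_j .$$

Fix $K>e$ such that $\log(1+k)/(\log K-1)\le\eta$.

*The term $X_1$.* Fix $\chi$ and a left coset of $G_J$. On this coset, the values outside $R$ and the sets $\pi(R_s)$ are fixed. So $V_j'$ is determined by the first $j-1$ values.

Build a random element of the coset in the order $j=1,\dots,n$. For $j\notin R$, use the prescribed value. For $j\in R$, choose $x\in V_j'$ with probability $v_j(x)/(|V_j'|\bar v_j)$. Give up if the prefix has no extension in $A$ or these probabilities are undefined. Since $\prod_{j\in R}|V_j'|=|G_J|$, an element $\pi\in A$ of the coset is produced with probability $Z(\pi)/|G_J|$. These probabilities sum to at most 1. Hence $\mathbf E[\rho_JZ]\le1$, and $\mathbf E[(X_1)_+]\le1$.

*The term $X_2$.* Let $\xi_j$ be its $j$-th summand, and let $\mathcal G_j$ be generated by $\psi$ and $\pi(1),\dots,\pi(j-1)$. Given $\mathcal G_j$, the color $\chi(j)$ has law $P_j$. Therefore

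$$\mathbf E[e^{-\xi_j}\mid\mathcal G_j]\le e^{\Delta_j}(1-\Delta_j)\le1$$

and, omitting colors with $P_j^0(s)=0$,

$$\mathbf E[\xi_j\mid\mathcal G_j]=\sum_{s\in J}P_j^0(s)\,\Phi\Big(\frac{P_j(s)}{P_j^0(s)}\Big)\le\mathbf E[\log\bar v_j\mid\mathcal G_j].$$

The last step extends the sum to all colors. The first display gives $\mathbf E[(X_2)_-]\le\mathbf E[e^{-X_2}]\le1$. Consequently $\mathbf E[(X_2)_+]\le1+\sum_j\mathbf E[\log\bar v_j]$.

We have $\bar v_n=1$. For $j<n$ and given $\pi$, the set $V_j'$ contains $\pi(j)$, and it contains each other element of $V_j$ independently with probability $1/k$. By symmetry,

$$\mathbf E[\bar v_j\mid\pi]=1+b\,\big(v_j(\pi(j))-1\big),\qquad b=\frac{n_j\mathbf E[1/|V_j'|]-1}{n_j-1}.$$

Here $0\le b\le\mathbf E[1/|V_j'|]\le k/n_j$. Jensen's inequality first shows that $\mathbf E[\log\bar v_j]\le\log(1+k)$. Since $v_j-1$ has average zero, it also shows that $\mathbf E[\log\bar v_j]$ is at most the expected average, over $v=v_j(x)$ with $x\in V_j$, of

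$$v\log\big(1+b(v-1)\big)-b(v-1).$$

By Lemma 1, this expression is at most $b(v-1)^2\le(2kK/n_j)\Phi(v)$ for $v\le K$. For $v>K$ it is at most $v\log(1+k)\le\eta\Phi(v)$. So $\mathbf E[\log\bar v_j]\le\eta\,\mathbf E[D_j]$ whenever $n_j\ge2kK/\eta$. Only $O(1)$ indices remain, and (0.2) yields $\mathbf E[(X_2)_+]\le\eta L+O(1)$.

*The term $X_3$.* Put $\zeta_i=\mathbf 1_{i\in R}-|J|/k$. By (0.2), and because $v_j-1$ sums to zero on $V_j$,

$$X_3=\sum_i(z_i-w_i)\zeta_i,\qquad z_i=\sum_{j\le i}\frac{v_j(\pi(i))-1}{n_j}.$$

Given $\pi$, the $\zeta_i$ are independent, centered and bounded by 1. Hence $\mathbf E[\,|X_3|\mid\pi]\le\|w\|+\|z\|$, with Euclidean norms.

Lemma 1 and (0.2) give $\mathbf E\|w\|^2\le(2+\log n)L$. To bound $z$, split each vector $(v_j-1)/n_j$ according to whether $v_j\le K$. By Lemma 1, the first part has Euclidean norm at most $\sqrt{2KD_j/n_j}$, and the second has $\ell^1$ norm at most $\eta D_j$. The triangle and Cauchy–Schwarz inequalities give

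$$\mathbf E\|z\|\le\sqrt{2KL\log(en)}+\eta L .$$

Thus $\mathbf E|X_3|\le2\eta L+O(\log n)$. This proves the lemma for $\nu=n$.

*Balanced events.* Now $v_j$ is constant on the cases in $V_j$ and constant on the controls in $V_j$. Let $\mathcal E_j$ be the event that each of these two sets is empty or has at least $n_j/K'$ elements, where $K'\ge2/\lambda$. Let $\mathcal E=\bigcap_j\mathcal E_j$.

Averaged over the random order, $V_j$ is a uniform subset of size $n_j$. The Chernoff bound, which holds for sampling without replacement [21], gives

$$\mathbf P[\mathcal E^c]\le2\sum_{l>K'}e^{-\lambda l/8}\le\eta$$

for a large constant $K'$. Since $X\le L$, the event $\mathcal E^c$ contributes at most $\eta L$ to $\mathbf E[X_+]$.

The event $\mathcal E_j$ is determined by the first $j-1$ values, and $v_j\le K'$ on it. Hence $\mathbf E[\|w\|^2\mathbf 1_{\mathcal E}]\le(2+\log K')L$. Put $\beta_j=\max_x|v_j(x)-1|$. On $\mathcal E_j$, the number $\beta_j^2$ is at most $K'$ times the average of $(v_j-1)^2$, so $\beta_j^2\le2K'^2D_j$.

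The dual form of Hardy's inequality [22] states that $\sum_l\big(\sum_{l'\ge l}x_{l'}/l'\big)^2\le4\sum_lx_l^2$. With $l'=n_j$ it gives $\|z\|^2\le4\sum_j\beta_j^2$, and so $\mathbf E[\|z\|^2\mathbf 1_{\mathcal E}]\le8K'^2L$. Therefore $\mathbf E[|X_3|\mathbf 1_{\mathcal E}]=O(\sqrt L)\le\eta L+O(1)$. This proves the lemma for $\nu=2$. □

**Lemma 3.** *For $k\ge2$ and $\epsilon,\delta\in(0,1)$ there is a constant $C_2$ with the following property. Let $p\in(0,1]$, $N=\lceil p^{-1/k}\rceil$ and $M\ge\nu^{C_2}p^{-\epsilon}$. Let $\bar Y$ be the fraction of the $MN^k$ members of $M$ independent grids that lie in $A$. Then*

$$\mathbf P\big[\,|\bar Y-\theta|>\delta\max(\theta,p)\,\big]\le\delta .$$

*Proof.* We may assume $\theta>0$. Put $\bar\theta=\max(\theta,p)$ and $\delta'=\delta^2/8$. Apply Lemma 2 with $\eta=\epsilon\delta'$, and set $\Gamma=\theta^{-\epsilon}\nu^{C_1/\delta'}$. Call $(\pi,\chi)$ *regular* if $\rho_J\le\Gamma\theta^{|J|/k}$ for all $J$. The maximum in Lemma 2 is nonnegative, because $\rho_\emptyset=1$ on $A$. By Markov's inequality, $(\pi,\chi)$ is irregular with probability at most $\delta'$ when $\pi$ is uniform on $A$.

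For one grid, split the fraction of members in $A$ into a regular part $Y'$ and an irregular part $Y''$. Then $\mathbf E[Y'']\le\delta'\theta$. Hence $|\mathbf E[Y']-\theta|\le\delta\theta/4$, and the average of the $Y''$ over all grids exceeds $\delta\theta/4$ with probability at most $\delta/2$.

Suppose that $a,a'\in[N]^k$ differ exactly in the coordinates $J$. Given $\chi$ and $\pi_a$, the permutation $\pi_{a'}$ is uniform on $\pi_aG_J$. There are at most $N^{k+|J|}$ such pairs, so

$$\mathbf E[Y'^2]\le\theta\,\Gamma\sum_JN^{|J|-k}\theta^{|J|/k}=\theta\,\Gamma\big(\theta^{1/k}+N^{-1}\big)^k\le2^k\nu^{C_1/\delta'}p^{-\epsilon}\bar\theta^2 .$$

For large $C_2$, Chebyshev's inequality shows that the average of the $Y'$ is within $\delta\bar\theta/2$ of its mean with probability at least $1-\delta/2$. Adding the three errors proves the lemma. □

We return to an integer statistic of degree $r$. A *prefix* $u$ is a possible value of $(\pi(1),\dots,\pi(j))$ with $0\le j\le n$. Let $\theta_u$ be the fraction of its completions that lie in $A$.

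**Lemma 4.** *Fix $\epsilon\in(0,1)$ and let $1/n!\le p\le1$. There are a number $B\le n^{O(1)}p^{-\epsilon}$ and a randomized procedure that computes a value $h(u)\in[p,2]$ for any prefix $u$ in time $p^{-\gamma_r-2\epsilon}(nW)^{O(1)}$. If it is run once for each prefix, then with probability at least $15/16$,*

$$\theta_u\le h(u)\le2B\theta_u+p\quad\text{for all }u. \tag{0.3}$$

*Proof.* Choose $k>r$ and $c>\max(e_r(k),r)$ with $c/k\le\gamma_r+\epsilon$. If at most one individual is unassigned, compute $\theta_u$ directly and put $h(u)=\max(\theta_u,p)$. Otherwise, we form grids on the unassigned individuals and values.

We first decide whether a grid meets $A$. Each term of $T$ involves at most $r$ blocks. Assign it to an $r$-subset $S\subset[k]$ that contains their colors. Then

$$T(\pi_a)=\sum_{|S|=r}T_S(a_S),\qquad|T_S|\le n^rW,$$

and the tables $T_S$ can be computed in time $N^r(nW)^{O(1)}$.

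Run through all integer vectors $(t_S)_S$ with $|t_S|\le n^rW$ and $\sum_St_S\ge T(\mathrm{id})$. There are $(nW)^{O(1)}$ of them. For each, form the hypergraph on $[k]\times[N]$ whose edges are the sets $\{(s,a_s):s\in S\}$ with $T_S(a_S)=t_S$. No edge contains two vertices of the same color, so a $k$-clique has one vertex of each color. The grid therefore meets $A$ exactly when one of these hypergraphs has a $k$-clique. Each clique test takes time $O(N^c)$.

Let $M=\lceil n^{C_2}p^{-\epsilon}\rceil$, with $C_2$ from Lemma 3 for $\delta=1/4$, and let $B=2^{k+2}M$. For each scale $q=p2^l\le1$ with $l=0,1,\dots$, ask whether any of $M$ grids with $N=\lceil q^{-1/k}\rceil$ meets $A$.

- If $\theta_u\ge q$, this happens with probability at least $3/4$, by Lemma 3.
- If $\theta_u\le q/B$, it happens with probability at most $MN^k\theta_u\le1/4$.

Repeat each clique test a logarithmic number of times, so that the computed answers have probabilities at least $2/3$ and at most $1/3$ in these two cases. Then take the majority of $O(n\log n)$ independent runs. There are at most $3\,n!$ prefixes and $1+\log_2n!$ scales. So with probability at least $15/16$, every majority is "yes" in the first case and "no" in the second.

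Let $h(u)$ be twice the largest scale with answer "yes", and let $h(u)=p$ if there is none. This gives (0.3). The time bound follows from $N^c=O(p^{-\gamma_r-\epsilon})$ and $\log(1/p)\le n\log n$. □

**Lemma 5.** *Fix $\epsilon\in(0,1)$. For $1/n!\le p\le1$ and $\delta\in(0,1)$, an estimate that is within $\delta\max(\theta,p)$ of $\theta$ with probability at least $3/4$ can be computed in time $p^{-\gamma_r-4\epsilon}(nW)^{O(1)}\delta^{-2}$.*

*Proof.* Compute $h(u)$ when it is first needed, and store it. For the analysis, regard all these values as drawn in advance, and condition on values that satisfy (0.3).

Place $N_0=\lceil16n(2B+1)\delta^{-2}\rceil$ particles at the empty prefix. A particle at a prefix $u$ of length $j<n$ creates particles at each of the $n-j$ one-step extensions $u'$. Their number is an independent, unbiased rounding of

$$\mu(u')=\frac{h(u')}{(n-j)\,h(u)}$$

to an adjacent integer. Its variance is at most $\mu(u')$. Define

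$$\Theta_j=\frac{h(\emptyset)}{N_0}\sum\frac{\theta_u}{h(u)},$$

where the sum runs over the particles at prefixes $u$ of length $j$. The estimate is $\Theta_n$. It is computable because $\theta_u=\mathbf 1_A(u)$ at length $n$.

Since $\theta_u$ is the average of the $\theta_{u'}$, the sequence $\Theta_j$ is a martingale with $\Theta_0=\theta$. Since $\theta_{u'}/h(u')\le1$, the conditional variance of $\Theta_{j+1}$ is at most $h(\emptyset)\Theta_j/N_0$. Therefore

$$\operatorname{Var}\Theta_n\le\frac{n\,h(\emptyset)\,\theta}{N_0}\le\frac{\delta^2}{16}\max(\theta,p)^2 .$$

The expected number of particles at length $j$ is $N_0/h(\emptyset)$ times the average of $h$ over the prefixes of that length. This is at most $N_0(2B\theta+p)/h(\emptyset)\le N_0(2B+1)$. Abort and return 0 if more than $16nN_0(2B+1)$ new particles are created.

A failure of (0.3), an abort and an inaccurate $\Theta_n$ each contribute at most $1/16$ to the error probability. The number of calls to $h$ is $O(n^3B^2\delta^{-2})$, which gives the time bound. □

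*Proof of Theorem 1.* We may assume $\gamma\le2$. Put $\epsilon=(\gamma-\gamma_r)/4$. Since $\theta\ge1/n!$, replacing $p$ by $\max(p,1/n!)$ does not change $\bar\theta=\max(\theta,p)$.

Let $\ell=\lceil\log_2(1/p)\rceil$ and $q_l=\max(2^{-l},p)$ for $l=0,\dots,\ell$. At level $l$, apply Lemma 5 with $q_l$ and $\delta/2$. Let $\hat\theta_l$ be the median of enough independent runs that its failure probability is at most $\alpha/(8(\ell+1))$. Stop at the first level with $\hat\theta_l\ge q_l$ or $q_l=p$, and return $\hat\theta_l$.

1.) With probability at least $1-\alpha$, we have $|\hat\theta_l-\theta|\le(\delta/2)\max(\theta,q_l)$ at all levels. If we stop with $q_l=p$, the claim follows. Otherwise $\hat\theta_l\ge q_l$, which forces $\theta\ge q_l/2$, and the error is at most $\delta\theta$.

For the test, an accurate estimate is at most $p_1+(p_2-p_1)/3$ under $H_1$. It is at least $p_2-(p_2-p_1)/3$ under $H_2$.

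2.) Level $l$ costs at most $2^{\gamma l}(nW)^{O(1)}\delta^{-2}\log(2/\alpha)$. Let $l^*$ be the first level with $q_l\le\theta/2$ or $q_l=p$. Then $2^{l^*}\le4/\bar\theta$. From level $l^*$ on, any accurate estimate stops the algorithm. So level $l^*+i$ is reached with probability at most $8^{-i}$. Since $2^\gamma\le4$, summing the costs gives the claim.

3.) Fix $k>r$, and take an $r$-uniform hypergraph on $n-k$ vertices, where $n>4k$. Add a separate clique on $k$ new vertices. The vertices are the individuals, and the new ones are the observed cases. Let $T(\pi)$ be the number of edges whose members are all cases under $\pi$. This statistic has degree $r$ and $W=1$.

We have $T(\pi)\ge T(\mathrm{id})=\binom kr$ exactly when the cases form a clique. Put $p_1=\binom nk^{-1}$. Then $\theta=p_1$ if the original hypergraph has no $k$-clique, and $\theta\ge2p_1$ otherwise.

Stop the assumed algorithm after twelve times its expected time bound. It then detects cliques with error probability at most $1/3$, in time $O(n^{\gamma'k+C''})$, where $C''$ does not depend on $k$. Hence $e_r(k)\le\gamma'k+C''$ for all $k>r$, and $\gamma_r\le\gamma'$.

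For SKAT, let $r=2$. For each edge, introduce $n-2k$ variants carried by its two endpoints. Give individual $i$ a further $(n-4k)(n-\deg i)$ private variants. Write $x_i=y_{\pi(i)}$ and recall that $\bar y=k/n$. The two kinds of variants contribute to $Q$ the terms

$$(x_i+x_j-2\bar y)^2=2x_ix_j+(1-4\bar y)(x_i+x_j)+4\bar y^2,$$

$$(x_i-\bar y)^2=(1-2\bar y)x_i+\bar y^2 .$$

Since $(n-2k)(1-4\bar y)=(n-4k)(1-2\bar y)$, all $x_i$ have the same total linear coefficient. Their sum is fixed, so $Q=2(n-2k)T+\text{constant}$, and $Q$ has the same p-value as $T$. Finally, $n^2Q$ has integer coefficients bounded by $n^4$, so the same argument applies. □

*Proof of Theorem 2.* The events $\{Q\ge t\}$ and $\{Q\ge(1+\kappa)t\}$ are balanced. Apply Lemma 3 to both, with $k=3$, $\epsilon/2$ and $\delta/4$. This requires $M=O(p^{-\epsilon/2})$ grids with $N=\lceil p^{-1/3}\rceil$. From $\mathbf E[Q]=\frac n{n-1}\bar y(1-\bar y)\sum_i\|g_i\|^2$, we obtain $\sum_i\|g_i\|^2\le2t/\lambda$.

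In each grid, compute the $3N$ vectors $U_s(a_s)=\sum_{i\in R_s}g_i\,y_{\pi_a(i)}$. Then

$$Q(\pi_a)=T_{12}+T_{23}+T_{31},\qquad T_{ss'}=\|U_s\|^2+2\langle U_s,U_{s'}\rangle .$$

The vectors and the three tables cost $O(Nnm+N^2m)$ operations.

Let $\Lambda(a)$ be the least number $2^lt$, with $l=0,1,\dots$, that is at least $\max_s\|U_s(a_s)\|^2$. Since $\|U_s\|^2\le2nt/\lambda$, only $O(\log n)$ values occur. Put $C_3=36/(\lambda\delta^2)$ and $F=\lceil12C_3/\kappa\rceil$. Round the three table entries of $a$ down to multiples of $\Lambda(a)/F$, and count $a$ if their sum is at least $t$. Let $\hat\theta$ be the counted fraction over all grids.

To compute the count, fix $\Lambda$ and keep only the vectors with $\|U_s\|^2\le\Lambda$. After rounding to multiples of $\Lambda/F$, each table takes $O(F)$ values. For each pair of values of $T_{12}$ and $T_{23}$, multiply the two indicator matrices. Add up the entries of the product at which the rounded $T_{31}$ brings the sum to at least $t$. If $\Lambda>t$, subtract the same count for the vectors with $\|U_s\|^2\le\Lambda/2$. In total this takes $O(F^2N^{\omega+\epsilon}\log n)$ operations per grid, which gives the stated cost.

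Every counted member has $Q\ge t$, so Lemma 3 gives the upper bound on $\hat\theta$. Conversely, suppose that $Q\ge(1+\kappa)t$ and $\max_s\|U_s\|^2\le C_3Q$. Then $\Lambda\le2C_3Q$, so rounding loses at most $\kappa Q/2$. The member is counted, because $(1+\kappa)(1-\kappa/2)\ge1$.

It remains to bound the members that are missed. The colors are independent of $\pi_a$. So if $Q(\pi_a)\ge t$, then

$$\mathbf E\big[\|U_s\|^2\mid\pi_a\big]\le Q+\sum_i\|g_i\|^2\le3Q/\lambda .$$

A member with $Q\ge(1+\kappa)t$ is therefore missed with probability at most $9/(\lambda C_3)=\delta^2/4$. By Markov's inequality, the missed fraction exceeds $(\delta/2)\,\theta((1+\kappa)t)$ with probability at most $\delta/2$. Together with the two applications of Lemma 3, this proves the theorem. □
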